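# Slower than 1/t: A Speed Limit for Adaptive Parameter Freezing in Gaussian-Initialized VQE

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian initialization protects the variational quantum eigensolver (VQE) from barren plateaus, and freezing inactive parameters has been reported to accelerate the training that follows. We ask what convergence rate the best freezing schedule can reach. Consider the hardware-efficient ansatz on any nearest-neighbour spin chain with extensive ground energy. We prove that masked gradient descent, at the natural step-size scale, has no size-independent $O(1/t)$ rate, however the masks are chosen. In large circuits, some iterate $t\le T$ has energy error per qubit at least $2^{c\sqrt{\log T}}/t$. The cause is geometric: measured in initial variances, the squared distance per qubit from the initialization to accuracy $\epsilon$ is at least $2^{c\sqrt{\log(1/\epsilon)}}$. This holds even when the Gaussian is centred at an exact ground state, and in that case we prove a matching upper bound. The main tool is a dimension-free bound on Gaussian neighbourhoods of polynomial sublevel sets.

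## 1 Introduction

VQE estimates a ground energy by running gradient descent on the angles of a quantum circuit. Its cost is the number of iterations multiplied by the measurements per iteration. Drawing the initial angles from a Gaussian of variance $\Theta(1/L)$, where $L$ is the depth, keeps the first gradients measurable [2]. The TITAN framework of Peng et al. [1] refines this initialization and adds parameter freezing. Its Adaptive Parameter Freezing and Activation (APFA) rule masks coordinates with small gradients, and a neural network learns to predict the masks. The authors report up to threefold faster convergence.

Much less is known about the rest of the trajectory than about its first step. Existing theory encourages optimism, since overparameterized models of VQE converge linearly [4, 5]. Those models use Haar-random or unconstrained layers, however, and do not describe a local circuit with small random angles. This leaves a basic question: *from Gaussian initialization, can any freezing schedule deliver a fast convergence rate?*

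We answer it by measuring how far the parameters must travel. Our first contribution shows that this distance grows faster than every power of $\log(1/\epsilon)$ as the target error $\epsilon$ decreases (Theorem 1). A rapidly converging descent trajectory is short, so it cannot cover that distance. This gives our second contribution, a speed limit that holds simultaneously for all masks (Theorem 2). Our third shows that the distance law is sharp (Theorem 3).

The main difficulty is that the displacement may depend on the whole initialization. It is not enough to show that low-energy parameters are rare, because a rare set can pass close to every point. We exclude this with an inequality for Gaussian polynomials (Theorem 4), which may be useful elsewhere.

## 2 Background and Related Works

**Ansatz and initialization.** Place $N$ qubits on a path or cycle, and let $\mathrm{CZ}$ be the product of controlled-$Z$ gates over its edges. With $R_G(\theta)=e^{-i\theta G/2}$ and $L$ even, the ansatz is

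$$
U(\theta)=M\prod_{l=L}^{1}\mathrm{CZ}\;R_Y(\theta^{(2l)})\,R_X(\theta^{(2l-1)}).
$$

Each rotation layer has one angle per qubit. The initial vector $\theta_0$ has law $\mu=\mathcal N(0,\gamma^2I)$, with $\gamma^2=\sigma^2/L$ and $\sigma>0$ fixed. Theorem 1 of [1] prints $R_Y$ for both layers. Since these would merge, we read one as $R_X$, as in [2]. The layer $M$ of fixed single-qubit gates is the enhancement introduced in [1]. We allow any such layer and absorb it into the Hamiltonian.

**Hamiltonians.** Let $H=\sum_{x=1}^N h_x$, where $h_x$ is traceless, $\|h_x\|\le1$, and $h_x$ acts on at most qubit $x$ and its right neighbour. We assume only that the ground energy satisfies $E_0\le-\kappa N$ for a fixed $\kappa>0$. Write

$$
E(\theta)=\langle0|U(\theta)^\dagger HU(\theta)|0\rangle,\qquad e(\theta)=\frac{E(\theta)-E_0}{N}\in[0,2].
$$

The constants $c,C>0$ depend only on $\sigma$ and $\kappa$, and may change between occurrences. The symbol $\log$ has base 2.

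**Freezing schedules.** Without its exploration noise, the APFA update is $\theta_{t+1}=\theta_t-\eta_t\,\mathbf m_t\odot\nabla E(\theta_t)$ for a binary mask $\mathbf m_t$. We call a sequence an *$\eta$-descent trajectory* if

$$
E(\theta_{t+1})\le E(\theta_t)-\frac{L}{2\eta}\|\theta_{t+1}-\theta_t\|^2\quad\text{for all }t. \tag{1}
$$

Every sequence of masks satisfies (1) when $\eta_t\le\eta/L$ and each step lowers the energy by at least $\frac12\eta_t\|\mathbf m_t\odot\nabla E\|^2$, the usual Armijo condition. Section 4 explains why $1/L$ is the natural step-size scale.

**Related works.** Three lines of research are relevant.

*(i) Initialization.* Small-angle guarantees [1–3] bound gradients or loss variances near the starting point, but give no convergence rate.

*(ii) Convergence.* Linear rates are known with Haar-random interleaved unitaries [4] and for Riemannian descent over unconstrained layers [5]. The closest lower bound we know is due to You et al. [6], who prove that a squared loss with extremal labels decays no faster than $t^{-2}$. That slowdown comes from squaring the residual and does not apply to descent on the energy itself. Bounding path length by loss decay is standard [7].

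*(iii) Tubes.* Neighbourhoods of algebraic sets have been bounded by combining Weyl's formula, integral geometry and Bézout's theorem [8, 9], with constants that depend on the dimension. Theorem 4 follows this strategy using Gaussian slices, as in the Gaussian kinematic formula [10] and Kane's surface-area bound [11].

## 3 Distance to Low Energy and the Speed Limit

### 3.1 How Far the Parameters Must Move

**Theorem 1 (Distance to low energy).** *Suppose that*
$$
\Lambda=\min\{\sqrt{\log(1/\epsilon)},\ \log L,\ N\}\ge C .
$$
*With probability at least $1-2^{-c\Lambda}$ over $\theta_0$, every $\theta$ with $e(\theta)\le\epsilon$ satisfies*
$$
\|\theta-\theta_0\|^2\ge 2^{c\Lambda}\,N/L .
$$

The proof is in Appendix D. Cancelling the initialization to first order only requires setting $4N$ sums of angles to zero, at squared distance $O(N/L)$. Theorem 1 shows that no bounded multiple of this budget suffices at high accuracy. The theorem concerns the landscape, so it applies to every optimizer.

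### 3.2 Speed Limit and Sharpness

**Theorem 2 (Speed limit for all freezing schedules).**

*(a) Suppose $C\le\sqrt{\log T}\le\min\{\log L,N\}$ and $\eta\le2^{c\sqrt{\log T}}$. With probability at least $1-2^{-c\sqrt{\log T}}$, every $\eta$-descent trajectory from $\theta_0$ satisfies*
$$
\max_{1\le t\le T}\ t\,e(\theta_t)\ \ge\ 2^{c\sqrt{\log T}} .
$$

*(b) On the event of Theorem 1, every $\eta$-descent trajectory needs at least $2^{c\Lambda}/\eta$ steps to reach $e\le\epsilon$.*

Part (a) excludes every size-independent guarantee of the form $e(\theta_t)\le\mathrm{polylog}(t)/t$. Part (b), with $\log(1/\epsilon)=\min\{\log L,N\}^2$, shows that a linear rate $e(\theta_t)\le2e^{-t/t_0}$ with $t_0\ge1$ requires $\eta t_0\ge\min\{L,2^N\}^c$.

The next result, proved in Appendix E, shows that the function $2^{\Theta(\sqrt{\log})}$ is the correct one.

**Theorem 3 (Sharpness).** *Suppose that $|0\rangle^{\otimes N}$ is a ground state, $\epsilon\le c$ and $L\ge\epsilon^{-3}$. Then*
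$$
\mathbb E\min\{\|\theta-\theta_0\|^2:e(\theta)\le\epsilon\}\le2^{C\sqrt{\log(1/\epsilon)}}\,N/L .
$$
*Consequently, for $T\ge C$ and $L\ge T^3$, a minimizer $\hat\theta$ of $E(\theta)+\frac{L}{2T}\|\theta-\theta_0\|^2$ satisfies $\mathbb E\,e(\hat\theta)\le2^{C\sqrt{\log T}}/T$.*

Thus one implicit gradient step of length $T/L$ attains the scale in Theorem 2(a).

### 3.3 Mechanism

The lower bound has four steps.

(Step i) In a low-energy state, many blocks of $k$ qubits nearly satisfy the stationarity equations $\langle[H,P]\rangle=0$ for all Pauli strings $P$ on the block.

(Step ii) Near the initialization, these equations are approximated to precision $2^{-O(k^2)}$ by polynomials. Their degree is polynomial in $k$ and in the normalized displacement, independently of $N$ and $L$ (Appendix A).

(Step iii) Nested commutators of the random gates disturb $2^{\Omega(k)}$ of the equations at that precision. Satisfying all of them therefore has probability $2^{-2^{\Omega(k)}}$ (Appendix B).

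(Step iv) A sufficiently rare set of low degree is far from a typical Gaussian point. This is the following theorem, proved in Appendix C.

**Theorem 4 (Rare sublevel sets are far away).** *There is an absolute constant $C_0$ with the following property. Let $x$ be a standard Gaussian vector in any dimension, and let $p$ be a real polynomial of degree at most $d$, where $d\ge2$. Put $\|p\|_2^2=\mathbb E\,p(x)^2$. If $r\ge1$ and $D\ge C_0\big(r^2d^2+\ln(2+\|p\|_2)\big)$, then*
$$
\Pr[p(x)\le5]\le e^{-D^3}\quad\Longrightarrow\quad\Pr\big[\operatorname{dist}(x,\{p\le3\})\le r\big]\le e^{-D}.
$$

## 4 Consequences for the Benchmarks

**Heisenberg and Ising chains.** After normalization, every nonzero XYZ or transverse-field Ising chain studied in [1] satisfies our assumptions. A product state adapted to the strongest term already has extensive negative energy. No spectral gap is needed.

**A benchmark solved at the origin.** For the isotropic ferromagnet with $M=I$, the point $\theta=0$ is an exact optimum. Theorems 1 and 3 both apply. For $L\ge\epsilon^{-3}$ and $N\ge\sqrt{\log(1/\epsilon)}$, the typical squared distance to accuracy $\epsilon$ is therefore $2^{\Theta(\sqrt{\log(1/\epsilon)})}N/L$. Here the slowdown is caused entirely by the initialization.

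**Step sizes after freezing.** Take $H=-\sum_xZ_x$ and a mask retaining a fraction $f$ of the parameters. Some qubit retains $j\ge fL$ rotations about one axis. Moving each from zero by $y/\sqrt j$ raises the energy by $1-\cos(\sqrt j\,y)$. The optimum is therefore unstable at step sizes above $2/(fL)$. Freezing a constant fraction, as in [1], leaves $\eta=O(1)$.

## 5 Conclusion

Gaussian initialization perturbs the state at every length scale, and gradient descent must travel increasingly far to remove the finer perturbations. At the natural step-size scale, no freezing schedule restores a size-independent linear or $O(1/t)$ rate.

Our constants are far too weak to give numerical predictions at the sizes simulated in [1], and the proofs are one-dimensional. The matching rate is proved for an implicit step, and it remains open whether ordinary gradient descent attains it. Theorem 2 does not cover methods that violate (1) or need much larger $\eta$, as momentum, natural-gradient or noisy updates may. Theorem 1 still applies to them.

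## Appendix A: Locality and Polynomial Approximation

Since $\mathrm{CZ}^2=1$, the circuit consists of $n=L/2$ *periods*. Each period has four sublayers of commuting rotations, whose *generators* are
$$
X_x,\qquad Y_x,\qquad Z_{x-1}X_xZ_{x+1},\qquad Z_{x-1}Y_xZ_{x+1},
$$
with missing neighbours omitted. These generators and their angles are *centred* at $x$. A *subcircuit* deletes all gates whose generators lie in a fixed set.

For an interval $I$ of periods, $U_I$ is the product of its gates and $|I|$ is its length divided by $n$. For a parameter vector $v$, the vector $v_S$ collects the entries centred in $S$. We write $\|\cdot\|_{\rm hs}$ for the normalized Hilbert–Schmidt norm. We use Gaussian hypercontractivity in the form $\|p\|_{L^t}\le(Ct)^{j/2}\|p\|_{L^1}$ for polynomials of degree $j$ and $t\ge1$.

**Lemma 1.** *In any subcircuit, let $V$ be one of the following.*

- *$V=U_IPU_I^\dagger$ for a single-qubit Pauli $P$. Let $S$ be its site.*
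- *$V=U_{I,\rm cut}^\dagger U_I$, where $U_{I,\rm cut}$ omits the generators straddling two given bonds. Let $S$ consist of the four sites around each bond.*

*Let $V_j$ be the degree-$j$ part of the Hermite expansion of $V$ in $\theta/\gamma$, and let $S_j$ be the sites within distance $2j+1$ of $S$. Then $V_j$ is supported on $S_j$, and it is unchanged by deleting generators centred outside $S_j$. Moreover, for $j,R\ge1$,*
$$
\mathbb E\sup_{\|v_{S_j}\|\le R\gamma\sqrt j}\|V_j(\theta_0+v)\|\le\big(CR\sqrt{|I|}\big)^j. \tag{2}
$$
*The same holds if the sublayers in each period are reversed.*

*Proof.* We obtain $V$ from $P$ or from the identity by applying one map $e^{\theta\mathcal D}$ per gate. Here $\mathcal DO=\pm\frac i2[G,O]$, or $\mathcal DO=-\frac i2OG$ for a cut generator. For a Pauli string $Q$, the operator $\mathcal DQ$ is a multiple of a Pauli string, and $\mathcal D^2Q=-\lambda Q$ with $\lambda\in\{0,\frac14,1\}$. The Hermite generating function gives the everywhere convergent series
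$$
e^{\gamma y\mathcal D}Q=e^{-\lambda\gamma^2/2}\sum_{i\ge0}\frac{\gamma^i\mathrm{He}_i(y)}{i!}\mathcal D^iQ .
$$
The mean square of its $i$-th term is the Poisson weight $e^{-\lambda\gamma^2}(\lambda\gamma^2)^i/i!$.

By orthogonality, $\mathbb E\|V_j\|_{\rm hs}^2$ is the probability of exactly $j$ jumps in a process on Pauli strings. Each sublayer runs for time $\gamma^2$, during which each of its generators multiplies the string at rate $\lambda$. After $i$ jumps the string lies within distance $2i$ of $S$, so only generators centred in $S_i$ have nonzero rate. This proves the locality claims.

The total rate after $i$ jumps is at most $|S_i|\le12(i+1)$, and the total time is $2\sigma^2|I|$. Integrating over the ordered jump times gives $\mathbb E\|V_j\|_{\rm hs}^2\le(24\sigma^2|I|)^j$.

In the variables $\theta/\gamma$, the tensor of $i$-th derivatives of $V_j$ has mean squared norm at most $j^i\,\mathbb E\|V_j\|_{\rm hs}^2$. By Taylor's formula, the supremum in (2) costs a factor of at most $\sum_{i\le j}(Rj)^i/i!\le(eR)^j$. Passing to the operator norm costs $2^{|S_j|/2}\le C^j$. ∎

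We also need a *polynomial* condition that certifies convergence of Taylor series. For this we use Davie's rough-path induction [13].

Let $\mathcal T$ be the tree of intervals obtained by repeatedly halving the periods as evenly as possible. Each child has between $1/3$ and $2/3$ of its parent's length, so $\sum_{I\in\mathcal T}|I|^2\le3$. Let $a_I^G$ be the sum of the angles in $I$ with generator $G$. Let $a_I^{GG'}$ be the sum of $\theta_g\theta_{g'}$ over gates $g$ later than $g'$ with generators $G,G'$, plus $\frac12\sum_g\theta_g^2$ if $G=G'$. For a set $\Omega$ of $w$ sites, sum over the generators centred in $\Omega$ to define
$$
\mathcal R(\theta)=\sum_{I\in\mathcal T}|I|^{-8}\Big(\sum_G(a_I^G)^{20}+\sum_{G,G'}(a_I^{GG'})^{10}\Big),\qquad \rho_I=800\,w\,\mathcal R^{1/20}|I|^{2/5}.
$$

**Lemma 2.** *(a) For $R\ge1$, we have $\mathbb E\sup_{\|v_\Omega\|\le R\gamma}\mathcal R(\theta_0+v)\le Cw^2R^{20}$.*

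*(b) Consider a subcircuit with generators centred in $\Omega$, and let $I\in\mathcal T$. For complex $z$ with $|z|\rho_I\le1$,*
$$
\|U_I(z\theta)-1\|\le|z|\rho_I/100 .
$$
*Hence the degree-$j$ Taylor terms of $U_I$ and $U_I^{-1}OU_I$ have norms at most $\rho_I^j$ and $2\|O\|\rho_I^j$.*

*Proof.* (a) The supremum of $|a_I^G|$ has $L^{20}$ norm at most $CR\sqrt{|I|}$. Write $a_I^{GG'}=\theta^{\mathsf T}K\theta$ with $K$ symmetric, so that $\|K\|_F,|\operatorname{tr}K|\le2n|I|$. Its supremum is at most
$$
|\theta_0^{\mathsf T}K\theta_0|+2R\gamma\|K\theta_0\|+R^2\gamma^2\|K\|_F,
$$
which has $L^{10}$ norm at most $CR^2|I|$. Now sum over generators and intervals.

(b) Put $y=|z|\rho_I/200\le1/200$. Write $U_I(z\theta)=1+A_1+A_2+A_3$, where $A_1$ and $A_2$ are the linear and quadratic terms. The definition of $\mathcal R$ gives $\|A_1\|\le y$ and $\|A_2\|\le y^2$.

We claim that $\|A_3\|\le40y^3$. For one period, this follows from $\sum_g|z\theta_g|\le y$. For an interval with two children, marked by primes,
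$$
A_3=A_3'+A_3''+A_1'A_2''+A_2'A_1''+A_2'A_2''+A_3'(U''-1)+(A_1'+A_2')A_3''.
$$
Since $(1/3)^{6/5}+(2/3)^{6/5}<0.89$, induction bounds this by $35.6y^3+2y^3+161y^4\le40y^3$. Thus $\|U_I(z\theta)-1\|\le2y$. Cauchy's estimates give the last assertion. ∎

## Appendix B: Stationary Blocks Are Rare

Let $B$ be a block of $k$ consecutive sites, where $k\ge C$ and $k\le N/2$. Set
$$
\alpha=2^{-1100k},\qquad s=\alpha^{11k},\qquad\delta=s^2/8,\qquad\beta=2^{-2^{k/2}}.
$$
Let $\mathcal O$ be the set of Pauli strings on $B$ of odd weight, so $4^k/4\le|\mathcal O|\le4^k$. We use these strings because the generators inside $B$ have odd weight, a property preserved by commutators [14].

**Lemma 3.** *For $P\in\mathcal O$, each of $e^{\pm isP}$ is a product of at most $2^{17k}$ rotations $e^{i\phi G}$, with $|\phi|\le\alpha$ and generators $G$ supported in $B$.*

*Proof.* A *move* multiplies a string by an anticommuting generator, ignoring phases. Moves are reversible, and two single-site moves suffice to change any nonidentity letter into any other. On three consecutive sites, multiplication by $ZXZ$ gives the moves
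$$
XXZ\to YII,\qquad XIZ\to YXI,\qquad IYZ\to ZZI,\qquad IIX\to ZXY.
$$
Thus the rightmost occupied site can be cleared in ten moves, unless it is one of the first two sites. The weight stays odd, so $P$ is within $10k$ moves of a generator.

Consider a move from $Q$ to $Q'=iGQ$. For $|a|\le\alpha$, choose $|b|\le|a|$ with $\tan2b=-\tan a\cos2\alpha$. Direct multiplication gives
$$
e^{ibQ}e^{i\alpha G}e^{iaQ}e^{-i\alpha G}e^{ibQ}=e^{ia'Q'},\qquad\sin a'=\sin a\sin2\alpha .
$$
Each move therefore replaces the word length $K$ by $3K+2$ and multiplies the available range of angles by at least $\alpha$. Finally, $2\cdot3^{10k}\le2^{17k}$ and $\alpha^{10k+1}\ge s$. ∎

Let $H_B$ be the sum of the Pauli components of $H$ that act nontrivially on $B$. Put $O_P=i[H,P]=i[H_B,P]$. Then $\|H_B\|\le2k$ and $\|O_P\|\le4k$. Call a state *balanced* if $\langle H_B\rangle\le-1$ and $|\langle O_P\rangle|\le s^2$ for every $P\in\mathcal O$. Let
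$$
u=\prod_{Q\in\mathcal O}e^{is\xi_QQ},
$$
in a fixed order and with independent uniform signs $\xi_Q$.

**Lemma 4.** *For every state $\chi$ and unitary $W$ with $\|W-1\|\le k^{-2}$, the state $Wu\chi$ is balanced with probability at most $\beta$.*

*Proof.* We may assume that some outcome is balanced, so $\langle H_B\rangle_\chi\le-1+O(1/k)$. Define the real matrix $\Gamma_{PQ}=\langle i[W^\dagger O_PW,Q]\rangle_\chi$. Then
$$
\langle O_P\rangle_{Wu\chi}=\langle O_P\rangle_{W\chi}+s(\Gamma\xi)_P+O(k16^ks^2). \tag{3}
$$

We first bound the trace of $\Gamma$. Fix a Pauli string acting nontrivially on $B$. Its commutation signs with all strings $P$ on $B$ sum to zero. When weighted by $(-1)^{\mathrm{weight}(P)}$, they sum to $\pm2^k$, since each site contributes a factor $\pm2$. Their average over $\mathcal O$ is therefore $O(2^{-k})$, and the average of $PH_BP$ has norm $O(k2^{-k})$. Since $\Gamma_{PP}=2\langle PH_BP-H_B\rangle_\chi+O(1/k)$, we get $\operatorname{tr}\Gamma\ge|\mathcal O|$.

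Next, $\Gamma_{PQ}=\operatorname{tr}(QT_P)$ for an operator $T_P$ on $B$ of trace norm at most $8k$. Pauli orthogonality gives $\|\Gamma\|_F^2\le64k^22^k|\mathcal O|$.

For an orthogonal projector $\Pi$ of rank at most $2^{k/2}$, it follows that $\operatorname{tr}(\Pi\Gamma)\le2^{k/4}\|\Gamma\|_F\le|\mathcal O|/2$. Some column of $(1-\Pi)\Gamma$ thus has norm at least $1/2$. We can therefore select more than $2^{k/2}$ columns of $\Gamma$, each at distance at least $1/2$ from the span of its predecessors.

Condition on the signs of all other columns. Two distinct assignments to the selected signs give values of $s\Gamma\xi$ at distance at least $s$, as one sees from the last differing sign. If both were balanced, (3) would bound this distance by $O(k32^ks^2)<s$. So at most one assignment is balanced. ∎

We transfer this estimate to the actual circuit by a Nash-type argument with path comparison, in the spirit of [15].

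**Lemma 5.** *Let $\Omega\supseteq B$ have $w$ sites. Suppose $wA\le2^k$, $\gamma\le\alpha$ and $n\ge1/\alpha$. Let $\psi_\Omega(\theta)$ be the output of the subcircuit retaining the generators centred in $\Omega$. The event*
$$
\mathcal R\le(2A)^{20},\qquad\langle H_B\rangle_{\psi_\Omega}\le-3,\qquad|\langle O_P\rangle_{\psi_\Omega}|\le3\delta\ \ \text{for all }P\in\mathcal O \tag{4}
$$
*has $\mu$-probability at most $64\beta$.*

*Proof.* **Reduction to a small group.** Choose $I\in\mathcal T$ containing the last period, with $\alpha/3\le|I|\le\alpha$. Condition on the earlier angles, and let $\chi$ be the state entering $I$. Let $J$ be the sites within distance $245k$ of $B$, so $|J|\le500k$. Within $I$, retain only the generators supported in $J$. The resulting periods $W_1,\dots,W_{n'}$, with $n'=n|I|$, are i.i.d. in $\mathcal G=U(2^{|J|})$.

On (4) we have $\rho_I\le\alpha^{1/5}$. For $O=H_B$ or $O_P$, the truncation leaves the Taylor terms of $U_I^{-1}OU_I$ of degree below $120k$ unchanged. By Lemma 2, it changes their expectations by at most $32k\alpha^{24k}\le\delta$. Also, every suffix of $I$ is a union of tree intervals of distinct depths. By Lemma 2 again, each suffix product is within $k^{-2}$ of the identity.

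Choose a $16k/s^2$-Lipschitz function $g_0:\mathcal G\to[0,1]$ that vanishes unless $V\chi$ is balanced, and equals one when $V\chi$ has $\langle H_B\rangle\le-2$ and all $|\langle O_P\rangle|\le s^2/2$. Define
$$
g_i(V)=\mathbb E\big[g_0(W_{n'}\cdots W_{n'-i+1}V)\,\mathbf 1_{\mathcal A_i}\big],
$$
where $\mathcal A_i$ says that all suffix products of length at most $i$ are within $k^{-2}$ of the identity. The conditional probability of (4) is at most $g_{n'}(1)$. With $\mathcal Pf(V)=\mathbb Ef(W_1V)$, we have
$$
g_{i+1}\le\mathcal Pg_i,\qquad\mathbb E_u\,g_i(uV)\le\beta\quad\text{for all }V. \tag{5}
$$
The second inequality is Lemma 4.

**Comparison.** Use normalized Haar measure on $\mathcal G$, and write $\mathcal L_uf(V)=f(uV)$. We claim that
$$
\Delta:=\|f\|_2^2-\|\mathcal Pf\|_2^2\ge\lambda\max_u\|\mathcal L_uf-f\|_2^2,\qquad\lambda=\gamma^2\alpha^{-2}2^{-39k}. \tag{6}
$$
Write $\mathcal L_{e^{i\phi G}}=e^{i\phi D_G}$ with $D_G$ self-adjoint. Then $\mathcal P$ is a product of at most $4|J|$ positive contractions $e^{-\gamma^2D_G^2/8}$. Apply them to $f$ successively. Each squared increment is at most the corresponding loss in squared norm, so every intermediate vector is within $2\sqrt{|J|\Delta}$ of $f$.

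For $|\phi|\le\gamma$, we have $|e^{i\phi y}-1|^2\le7(1-e^{-\gamma^2y^2/4})$. Applying this to the vector just before the factor for $G$ gives
$$
\|e^{i\phi D_G}f-f\|_2\le\sqrt{7\Delta}+4\sqrt{|J|\Delta}\le7\sqrt{|J|\Delta}.
$$
By Lemma 3, $u$ is a product of at most $2^{19k}\cdot2\alpha/\gamma$ such rotations. This proves (6).

**Decay.** Put $b=2^{1002k}$ and $f=g_i^{b/2}$. Jensen's inequality and (5) give $\|g_{i+1}\|_b^b\le\|\mathcal Pf\|_2^2$. By (6), either $\|g_{i+1}\|_b^b\le(1-\lambda)\|g_i\|_b^b$, or $\langle f,\mathcal L_uf\rangle\ge\frac12\|f\|_2^2$ for every $u$.

In the second case, average over $u$ and split according to whether $g_i(uV)>16\beta$. For each $V$, this has probability at most $1/16$ by (5). Cauchy–Schwarz gives
$$
\tfrac12\|f\|_2^2\le(16\beta)^{b/2}\|f\|_2+\tfrac14\|f\|_2^2,
$$
so $\|g_i\|_b^b\le16(16\beta)^b$. The norms are nonincreasing, and $\lambda n'\ge\sigma^22^{1061k}/6\ge b\ln(1/\beta)$. Hence in all cases $\|g_{n'}\|_b^b\le16(16\beta)^b$.

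Suppose that $g_{n'}(1)>64\beta$. Then $g_{n'}\ge32\beta$ on an operator-norm ball of radius $\varrho=2\beta s^2/k$. By the volumetric covering bound, this ball has Haar measure at least $(\varrho/3)^{2\cdot4^{|J|}}\ge2^{-2^{1001k}}$. It follows that $2^{\,b-2^{1001k}}\le16$, a contradiction. ∎

## Appendix C: Proof of Theorem 4

**Tube expansion.** Where $\nabla p(y)\ne0$, put $\nu=\nabla p/|\nabla p|$ and $a=\langle y,\nu\rangle$. Let $S$ be the restriction of the form $\nabla^2p/|\nabla p|$ to $\nu^\perp$. Let $\Xi$ have $j$ independent standard Gaussian columns in $\nu^\perp$.

By Cauchy–Binet, each $i\times i$ principal minor of $\Xi^{\mathsf T}S\Xi$ has mean $i!$ times the $i$-th elementary symmetric function of $S$. Expanding in principal minors therefore gives
$$
\det(1+\rho S)\,e^{-\rho a}=\sum_{j\ge0}\frac{\rho^j}{j!}\,\mathbb E\det(\Xi^{\mathsf T}S\Xi-aI_j). \tag{7}
$$

Let $t\in(3,4)$ be a regular value of $p$. Suppose that $p(x)>t$ and that $x$ is within distance $r$ of $\{p\le3\}$. Taking a nearest point of $\{p\le t\}$ shows that $x=y+\rho\nu(y)$ with $p(y)=t$ and $0<\rho\le r$. This parametrization has Jacobian $|\det(1+\rho S)|$. The Gaussian density at $x$ is at most $e^{-\rho a}$ times the density at $y$.

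Apply (7), integrate over $\rho$, and average over $t$ with the coarea formula. This yields
$$
\Pr[\operatorname{dist}(x,\{p\le3\})\le r]\le\Pr[p\le4]+\sum_{j\ge0}\frac{r^{j+1}}{(j+1)!}K_j, \tag{8}
$$
where, for standard Gaussian $y$,
$$
K_j=\mathbb E\big[\mathbf 1_{3<p(y)<4}\,|\nabla p(y)|\,|\det(\Xi^{\mathsf T}S\Xi-aI_j)|\big].
$$

**Random slices.** Let $\Gamma$ have $j+1$ independent standard Gaussian columns, and put $F(z)=p(\Gamma z)$ on the sphere $\mathbb S^j$. Given $y=\Gamma z$, the spherical gradient of $F$ at $z$ has law $\mathcal N(0,|\nabla p(y)|^2I_j)$. Given also that this gradient vanishes, the Hessian has the law of $|\nabla p(y)|(\Xi^{\mathsf T}S\Xi-aI_j)$.

Apply the Kac–Rice formula, which here is the area formula on the manifold of critical pairs $(\Gamma,z)$ with $\nabla p(\Gamma z)\ne0$. It gives
$$
K_j=\frac{(2\pi)^{j/2}}{\operatorname{vol}\mathbb S^j}\ \mathbb E\sum_z|\nabla p(\Gamma z)|.
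$$
The sum is over nondegenerate critical points with $3<F(z)<4$. For $j=0$, both points of the sphere count as critical. The prefactor is half the $j$-th absolute moment of a standard normal variable, so it is at most $j^{j/2}/2$. Bézout's theorem, applied to the Lagrange equations, bounds the number of nondegenerate critical points by $2d^{j+1}$.

Polynomials of degree at most $d$ on $\mathbb S^j$ form an orthogonally invariant space of dimension at most $2^{j+d+1}$. Its reproducing kernel is constant on the diagonal, so each member $Q$ satisfies
$$
\sup|Q|^2\le2^{j+d+1}\operatorname{avg}|Q|^2. \tag{9}
$$
Each $\Gamma z$ is standard Gaussian, and $\mathbb E|\nabla p|^2\le d\|p\|_2^2$. Put $\pi_j=\Pr[\min F\le4]$. Using Cauchy–Schwarz, (9) and $j^j\le e^jj!$, we bound the $j$-th term of (8) by
$$
rd^{3/2}2^{(d+1)/2}\|p\|_2\,\frac{(3rd)^j}{\sqrt{j!}}\sqrt{\pi_j}\ \le\ e^{D/10}\,\frac{(3rd)^j}{\sqrt{j!}}\sqrt{\pi_j}.
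$$

**Summation.** For $j\ge D$, the fraction is at most $e^{-2j}$ once $C_0$ is large. These terms sum to at most $2e^{-1.9D}$.

For $j<D$, the fraction is at most $e^{9r^2d^2/2}\le e^{D/10}$. Suppose that $\min F\le4$ and $\sup|F|\le e^{5D}$. Bernstein's inequality on great circles makes $F$ Lipschitz with constant $de^{5D}$. Hence $F\le5$ on a cap of relative measure at least $e^{-6D(j+1)}$. The expected relative measure of $\{F\le5\}$ is at most $e^{-D^3}$. Markov's inequality and (9) now give
$$
\pi_j\le2^{j+d+1}\|p\|_2^2e^{-10D}+e^{6D(j+1)-D^3}\le e^{-8D}.
$$
So (8) is at most $e^{-D^3}+2e^{-1.9D}+(D+1)e^{-3.8D}\le e^{-D}$. ∎

## Appendix D: Proofs of Theorems 1 and 2

### D.1 Proof of Theorem 1

**Parameters.** Take $k=\lfloor c_1\Lambda\rfloor$ and define $\alpha,\delta,\beta$ as in Appendix B. For small $c_1$ and large $\Lambda$,
$$
\epsilon\le\delta^28^{-k},\qquad\gamma\le\alpha,\qquad n\ge1/\alpha,\qquad k\le c_1N.
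$$
Put $r=2^{c_2k}$, with $c_2>0$ small and chosen below. Put $\delta'=\delta2^{-k-2}$ and $q=\lceil2\log(1/\delta)\rceil=O(k^2)$. Split the periods into $m$ *segments*, with $2\le m\le Cr^2$, so that the right side of (2) is at most $2^{-j}$ when $R=5r$. Let $\ell=20mq$.

Form $\lfloor N/k\rfloor$ consecutive blocks, and give each block $B$ a window $\Omega$. If $N\le r\ell$, the window is the whole system. Otherwise it consists of the sites within distance $\ell$ of $B$, and we discard the $O(N/(rk))$ blocks within distance $\ell$ of site $1$ or $N$. In both cases $w=|\Omega|\le r\ell$. Put $r_1=r\sqrt w$ and $A=rr_1w$.

Suppose that $\theta=\theta_0+v$ satisfies
$$
e(\theta)\le\epsilon,\qquad\|v\|^2\le r\gamma^2N. \tag{10}
$$
We show that this forces many unlikely events, each depending only on $\theta_0$.

**Many blocks are typical.** Call a site *calm* if, for every $j\ge0$, the entries of $v$ centred within distance $j$ have squared norm at most $r^2\gamma^2(2j+1)$. The Vitali covering argument shows that at most $3N/r$ sites are not calm. Call a block *typical* if:

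1. The state $U(\theta)|0\rangle$ has $\langle H_B\rangle\le-7$ and $g_B:=\max_{P\in\mathcal O}|\langle O_P\rangle|\le\delta'$.
2. $\|v_\Omega\|\le r_1\gamma$.
3. When $N>r\ell$, at least half of the $\ell/2$ nearest sites on each side of $B$ are calm.

By averaging, conditions 2 and 3 fail for $O(N/(rk))$ blocks. Summing over all blocks gives
$$
\sum_B\langle H_B\rangle=E(\theta)+O(N/k+k)\le-\kappa N/2 .
$$
Since $\langle H_B\rangle\ge-2k$, at least $\kappa N/(5k)$ blocks have $\langle H_B\rangle\le-7$.

Applying $e^{itP}$ to the state changes its energy by $t\langle O_P\rangle$, up to an error of $4kt^2$. A rotation on $B$ can therefore lower the energy by $g_B^2/(16k)$. These changes add over nonadjacent blocks, and the energy of any state is at least $E_0$. Splitting the blocks into three nonadjacent families gives $\sum_Bg_B^2\le48k\epsilon N$. So only $O(kN2^{-k})$ blocks have $g_B>\delta'$. Altogether, at least $\kappa N/(6k)$ retained blocks are typical.

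**Two bad events.** For each block, define:

- $\mathcal B_1$: $\sup_{\|v'_\Omega\|\le r_1\gamma}\mathcal R(\theta_0+v')>A^{20}$.
- $\mathcal B_2$, when $N>r\ell$: for some segment and pair of bonds in $\Omega$, the suprema in (2) with $R=5r$ sum over $j\ge q$ to more than $\delta^{3/2}$, in either the full circuit or the $\Omega$-subcircuit.

Lemmas 1 and 2 give $\Pr[\mathcal B_1]\le C/r$ and $\Pr[\mathcal B_2]\le Cmw^2\delta^{1/2}\le1/r$.

**Reduction to the window.** Let $B$ be typical, and suppose that $\mathcal B_2$ does not occur. We claim that replacing the output by $\psi_\Omega(\theta)$ changes $\langle H_B\rangle$ and each $\langle O_P\rangle$ by at most $\delta'$. Only the case $N>r\ell$ needs proof. We cut the circuit in the manner of [12].

On each side of $B$, choose $m$ calm sites within distance $\ell/2$, at distance at least $3q$ from each other and from $B$. Evolve the observable backwards through the segments. At the $i$-th step, cut the bonds immediately to the right of the $i$-th pair of chosen sites, counting outwards. Calmness gives
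$$
\|v_{S_j}\|^2\le2r^2\gamma^2(4j+7)\le25r^2\gamma^2j\qquad(j\ge1).
$$
Thus $\tilde V=\sum_{j<q}V_j$ is within $\delta^{3/2}$ of $V$ at $\theta$.

For $O$ supported between the cuts,
$$
U_I^\dagger OU_I=V^\dagger\big(U_{I,\rm cut}^\dagger OU_{I,\rm cut}\big)V .
$$
Replace $V$ by $\tilde V$. By Lemma 1, the resulting operator is the same for both circuits, and it is supported between the next pair of cuts. After $m$ steps, the two evolved observables differ by at most $8k\big((1+\delta^{3/2})^{2m}-1\big)\le\delta'$, as claimed.

**A polynomial description.** Partition the periods into maximal tree intervals satisfying $1600wA|I|^{2/5}\le1/2$. Single periods qualify, provided $wA\le2^k$. The number of intervals is $m'\le C(wA)^{5/2}$.

In the $\Omega$-subcircuit, replace each $U_I$ by its Taylor polynomial of degree below $q$. The expectations of $H_B$ and $O_P$ become real polynomials $F$ and $F_P$. Wherever $\mathcal R\le(2A)^{20}$, Lemma 2 bounds the error in each factor by $2\delta^2$, so $F$ and $F_P$ are accurate to $\delta'$. For integers $7\le a\le2k$, define
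$$
p_a=\delta^{-2}\sum_{P\in\mathcal O}F_P^2+(F+a)^2+\mathcal R/A^{20},
$$
viewed as a polynomial in $\theta_\Omega/\gamma$. It has three properties.

- If $B$ is typical and neither bad event occurs, then $p_a\le3$ at $\theta$ for some $a$. Indeed, $|F_P|\le3\delta'$, and we take $a$ nearest to $-F$.
- The inequality $p_a\le5$ implies (4). By Lemma 5, it has probability at most $64\beta$.
- Its degree is at most $d=4m'q+20$. Lemma 2 gives $|p_a|\le Ck^24^k\delta^{-2}(1+\mathcal R^{1/20}/A)^d$ everywhere. By hypercontractivity, $\ln(2+\|p_a\|_2)\le C(k^2+d\ln d)$.

The quantities $w,A,r_1,d$ are bounded by a fixed polynomial in $r$ and $k$. Choose $c_2$ so small that $wA\le2^k$ and that $D=2^{k/8}$ meets the hypothesis of Theorem 4 at radius $r_1$. For large $k$ we have $64\beta\le e^{-D^3}$. Hence the event
$$
\mathcal B_3:\quad\operatorname{dist}\big((\theta_0)_\Omega/\gamma,\{p_a\le3\}\big)\le r_1\ \text{ for some }a
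$$
has probability at most $2ke^{-D}\le1/r$.

**Completion.** Every typical block suffers one of $\mathcal B_1,\mathcal B_2,\mathcal B_3$. These events do not depend on $v$, and the expected number of blocks suffering one is at most $CN/(rk)$. Any $v$ satisfying (10) forces at least $\kappa N/(6k)$ such blocks. By Markov's inequality, such a $v$ exists with probability at most $C/r$. Since $r\ge2^{c\Lambda}$, the theorem follows. ∎

### D.2 Proof of Theorem 2

For $t<t'$, Cauchy–Schwarz and (1) give
$$
\|\theta_{t'}-\theta_t\|^2\le2\eta\,(t'-t)\,e(\theta_t)\,N/L. \tag{11}
$$
Taking $t=0$ and applying Theorem 1 proves (b).

For (a), let $K=\max_{1\le t\le T}t\,e(\theta_t)$. We may assume that $K\le\sqrt T$, so $e(\theta_T)\le T^{-1/2}$. Apply (11) to $[0,1]$ and to the intervals $[2^j,\min\{2^{j+1},T\}]$. The triangle inequality gives
$$
\|\theta_T-\theta_0\|^2\le C\eta(1+K)(\log T)^2N/L .
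$$
Theorem 1 with $\epsilon=T^{-1/2}$ bounds the left side below by $2^{c\sqrt{\log T}}N/L$. Decreasing $c$ absorbs $\eta$ and the logarithms. ∎

## Appendix E: Proof of Theorem 3

We construct a distribution $\nu$ under which adjacent segments nearly cancel, and bound its relative entropy to $\mu$.

**Construction.** Put $k=\lceil4\sqrt{\log(1/\epsilon)}\rceil$. Divide the periods into at most $2^{k+1}$ pairs of adjacent segments, with at most one period left over. The two segments in a pair have equal length $|I|\le2^{-k}$.

Write the first segment of a pair as $U(\xi)$. Let $\bar U(\xi)$ be the same segment with the sublayers inside each period reversed. Negating the second segment's angles and reversing the order of its periods preserves their Gaussian law. In these new variables $\xi'$, the second segment equals $\bar U(\xi')^\dagger$.

Assign a *label* to $\xi$ as follows. For each site $x$ and Pauli $P$ at $x$, record the coefficients of $U(\xi)PU(\xi)^\dagger$ on all strings within distance $2k$ of $x$, rounded to multiples of $2^{-k^2}$. The label has entropy at most $3N4^{4k+1}(k^2+2)\le N2^{9k}$.

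Draw $\xi$ from the Gaussian, and draw $\xi'$ from the Gaussian conditioned on having the same label. Both marginals are Gaussian, and the relative entropy to their product is the entropy of the label. Doing this independently for all pairs, and keeping any leftover period Gaussian, defines $\nu$ with
$$
\mathrm{KL}(\nu\|\mu)\le N2^{11k}. \tag{12}
$$

**Cancellation.** By Lemma 1, the Hermite terms of degree at least $k$ have total expected norm at most $(C2^{-k/2})^k$. The lower terms lie within the recorded window. Since the labels agree,
$$
\mathbb E\|U(\xi)PU(\xi)^\dagger-U(\xi')PU(\xi')^\dagger\|\le4^{4k+1}2^{-k^2}+4(C2^{-k/2})^k. \tag{13}
$$

Next we compare $U(\xi')$ with $\bar U(\xi')$ in their action on $P$. At the cost of four more Hermite tails, Lemma 1 lets us retain only the generators centred within distance $2k$ of $x$. For these subcircuits, with periods $W_i$ and $\bar W_i$,
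$$
U^\dagger\bar U-1=\sum_iU_{<i}^\dagger\,(W_i^\dagger\bar W_i-1)\,\bar U_{<i}.
$$
The middle factor vanishes when at most one angle is nonzero. It is therefore a centred quadratic form in the angles of period $i$, plus a remainder of expected norm $O(k^3\gamma^3)$. The quadratic contributions are martingale differences, so
$$
\mathbb E\|U^\dagger\bar U-1\|_{\rm hs}\le C\big(\sqrt n\,k^2\gamma^2+nk^3\gamma^3\big)\le Ck^3\gamma. \tag{14}
$$
Passing to the operator norm costs at most $2^{2k+2}$.

For a unitary $Y$, let $\omega_x(Y)=\max_P\|[Y,P]\|$, where $P$ ranges over the Paulis at $x$. For the pair $Y=\bar U(\xi')^\dagger U(\xi)$, we have
$$
\|[Y,P]\|=\|U(\xi)PU(\xi)^\dagger-\bar U(\xi')P\bar U(\xi')^\dagger\|.
$$
Thus (13) and (14) give $\mathbb E\,\omega_x(Y)\le2^{-k^2/4}+2^{3k}\gamma$. The function $\omega_x$ is subadditive under products, and a leftover period contributes $O(\gamma)$ in expectation. Since $|0\rangle^{\otimes N}$ is a ground state,
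$$
\mathbb E_\nu\,e\le\frac CN\sum_x\mathbb E_\nu\,\omega_x(U(\theta))\le C2^k\big(2^{-k^2/4}+2^{3k}\gamma\big)\le\epsilon/2 .
$$
The last step uses $\gamma\le\sigma\epsilon^{3/2}$ and $\epsilon\le c$.

**Transport.** The set $\mathcal S=\{e\le\epsilon\}$ has $\nu(\mathcal S)\ge1/2$. Data processing and (12) give $\ln(1/\mu(\mathcal S))\le2(N2^{11k}+\ln2)$.

Talagrand's inequality [16] states that $W_2^2(\mu,\mu')\le2\gamma^2\,\mathrm{KL}(\mu'\|\mu)$ for every probability measure $\mu'$, where $W_2$ is the quadratic Wasserstein distance. Taking $\mu'=\mu(\cdot\mid\mathcal S)$ yields
$$
\mathbb E\operatorname{dist}(\theta_0,\mathcal S)^2\le2\gamma^2\ln\frac1{\mu(\mathcal S)}\le2^{C\sqrt{\log(1/\epsilon)}}\,N/L .
$$

Finally, take $\epsilon=1/T$ and compare $\hat\theta$ with a nearest point of $\mathcal S$. This gives
$$
e(\hat\theta)\le\frac1T+\frac{L}{2TN}\operatorname{dist}(\theta_0,\mathcal S)^2,
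$$
and taking expectations proves the last assertion. ∎
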